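# Near-Minimax Regret for Every Bandit Problem with Independent Base-Arms: Nonlinear Rewards, Adaptive Side-Observations and Unknown Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandit problems in which each of $K$ actions inspects some of $N$ independent base-arms and pays a known bounded function of what it sees. Only a random subset of the actions is available in each round. The base-arm laws and reward functions are arbitrary, and an action may decide what to inspect next from the values already seen. This covers the side-observation model of Soni, Ju, Eryilmaz and Shroff, as well as cascading bandits, causal bandits, and episodic reinforcement learning over a given set of policies.

We determine the minimax regret of every such problem, for every availability law and horizon $T$, up to a factor $\mathrm{polylog}(KNT)$ and an additive term. The answer is a convex program that involves the rewards only through their means and first-order variance components. One policy attains it without knowing the availability law. The additive term is $\tilde O(N)$ for fixed observation sets, which no such policy can improve, and $\tilde O(N^3)$ in general.

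## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly picks an action and is charged its shortfall in mean reward against the best action on offer [1]. In many systems the actions are built from shared random components, called *base-arms*, so one action teaches the learner about others. A route in a communication network reveals the state of its links. A promotion sent to one user of a social network reveals the reactions of that user's friends.

Buccapatnam et al. [2] describe such systems by a bipartite graph between actions and base-arms, together with known reward functions. Soni et al. [3] add *activation sets*, which are random sets of currently available actions. They give a policy, UCB-LP-A, and an upper bound on its regret. They assume that the law of the activation sets is known, and name the removal of this assumption as the main open direction.

The question behind this line of work is how small the regret can be in a *given* system. The graph alone cannot answer it, because different rewards or availability laws on one graph give polynomially different rates. The rewards may also depend nonlinearly on many unknown distributions. In many applications even the graph is unknown: a packet dropped at its first failed link reveals nothing about later links, so what an action observes depends on the laws being learned.

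We answer the question in a model that includes all of these effects. The contributions are as follows:

- We define a convex program whose value, maximized over instances, is the minimax regret of the given system, up to polylogarithmic factors and an additive term. Neither loss depends on the sizes of the base-arm alphabets.
- We give the Cover–Design–Replay (CDR) policy, which attains the value of this program on every instance. It knows neither the availability law nor the observation probabilities. This settles the question of [3].
- We prove the matching lower bound by a noise-sensitivity argument. The hard instances are resamplings of an arbitrary given instance.
- We show that a policy which does not know the availability law must pay an additive term of order $N$.

## II. Related Works

**Side-Observation:** Feedback graphs were introduced in [4], and their long-horizon minimax rates were classified in [5]. Kocák and Carpentier [6] found the rate for every graph with self-loops and every horizon, up to logarithms. Instance-dependent bounds based on linear programs appear in [2], [7], [8]. Apart from [2], these works give each action its own reward variable.

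**Stochastic Availability:** Sleeping bandits go back to [9]. Unknown i.i.d. availability is handled in [10], [11] with adversarial losses. Their guarantees are worst-case over availability laws.

**General Rewards:** Nonlinear rewards and randomly triggered observations are studied in [12], [13]. Closest to us, Merlis and Mannor [14] show that a variance-weighted gradient governs the regret for smooth monotone rewards. For Bernoulli base-arms our variance components are of this kind. Their lower bounds construct a hard action set, whereas ours hold for the given one. Recent work [15], [16] gives near-optimal worst-case bounds for adaptive probing. To our knowledge, the regret of an arbitrary given system with nonlinear rewards has not been characterized, even when all actions are always available.

**General Complexity Measures:** The theory of Graves and Lai [17] is asymptotic, and its finite-time version [18] has further terms that depend on the model class. For convex classes, the decision-estimation coefficient [19] characterizes minimax regret up to factors logarithmic in the horizon and the number of decisions [20]. Product laws are not convex. For general classes the gap involves the metric entropy of the class, which here is polynomial in $N$ and the alphabet sizes.

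We borrow several ideas:

- experimental design for regret [21] and for policy differences [22];
- logarithmic barriers [23];
- the replay of planned decision rules [24];
- union bounds over dyadic sample counts [25];
- the revealment inequality of Schramm and Steif [26].

## III. Problem Formulation

In round $t$, base-arm $i\in[N]$ takes a value $X_i(t)$ in an arbitrary measurable space, with unknown law $P_i$. The values are independent across base-arms and rounds. We call $P=\bigotimes_iP_i$ the *instance*, and write $Ph$ for the mean of a function $h$.

A nonempty activation set $S_t\subseteq[K]$ is drawn from a law $p$, independently of everything else. The learner sees $S_t$ and plays an action $j_t\in S_t$.

### A. Side-information model

An action $j$ is a known decision tree. It inspects base-arms one at a time, each at most once. The values seen so far determine whether it stops and what it inspects next. Let $\mathcal C_j(X)$ be the set inspected on outcome $X$. The learner observes the *transcript*, which consists of the inspected base-arms and their values.

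A *$j$-function* is a $[0,1]$-valued function of the transcript of $j$. The reward $f_j$ is a known $j$-function.

Observation sets are *fixed* if no $\mathcal C_j$ depends on $X$. This is the model of [3]. Otherwise they are *adaptive*. We put $\kappa=1$ in the fixed case and $\kappa=N$ in the adaptive case.

### B. Objective

Let $\mu_j=Pf_j$ and $\Delta_{j,S}=\max_{k\in S}\mu_k-\mu_j$. The regret of a policy $\mathcal A$ and the minimax regret are

$$R_T(\mathcal A;P,p)=\mathbb E\sum_{t=1}^T\Delta_{j_t,S_t},\qquad R_T^*(p)=\inf_{\mathcal A}\sup_PR_T(\mathcal A;P,p).$$

The trees, the rewards and $p$ are held fixed in $R_T^*(p)$, so the competing policy may be tailored to them.

Put $L=\lceil100\ln(2KNT)\rceil$. The notation $\tilde O$ hides a factor $L^C$ with $C$ an absolute constant.

## IV. Convex Minimization Problem

Define

$$q_{j,i}=P(i\in\mathcal C_j(X)),\qquad g_{j,i}(a)=\mathbb E\big[f_j(X)\mathbf 1\{i\in\mathcal C_j(X)\}\mid X_i=a\big].$$

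Whether $i$ is inspected does not depend on $X_i$. Neither does the reward when $i$ is not inspected. Hence $0\le g_{j,i}\le q_{j,i}$, and $g_{j,i}(a)$ differs from $\mathbb E[f_j\mid X_i=a]$ by a constant.

Let $\sigma_{jk,i}$ be the standard deviation of $g_{j,i}(X_i)-g_{k,i}(X_i)$. For a vector $n$ of sample sizes, put

$$w_{jk}(n)=\Big(\sum_i\frac{\sigma_{jk,i}^2}{n_i}\Big)^{1/2},\qquad U_j(n)=\sum_i\frac{q_{j,i}}{n_i},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. The *width* $w_{jk}$ is the first-order error in estimating $\mu_j-\mu_k$. We will show that $U_j$ controls all higher orders.

We abbreviate

$$U_{jk}=U_j+U_k,\qquad q_{jk,i}=q_{j,i}+q_{k,i},\qquad D_{jk}=\Delta_{j,S}+\Delta_{k,S}.$$

The centered functions $g_{j,i}-g_{k,i}$ are projections of $f_j-f_k$ onto orthogonal subspaces. Together with their ranges, this gives

$$\sum_i\sigma_{jk,i}^2\le1,\qquad \sigma_{jk,i}\le q_{jk,i}/2,\qquad w_{jk}^2\le U_{jk}.\tag{1}$$

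A *rule* $\pi$ assigns to each set $S$ a distribution over $S$. With $S\sim p$, its regret per round is $\Delta(\pi)=\mathbb E\Delta_{\pi(S),S}$, and it observes base-arm $i$ at rate $v_i(\pi)=\mathbb Eq_{\pi(S),i}$. The uncertainty left in $S$ by sample sizes $n$ is

$$\psi_S(n)=\max_{j,k\in S}\,[w_{jk}(n)-D_{jk}]\ \ge0.$$

The program is

$$\varphi(t)=\inf_\pi\Big\{\Delta(\pi)+\mathbb E_{S\sim p}\,\psi_S\big(t\,v(\pi)\big)\Big\},\qquad \Phi_T(P,p)=\sum_{t=1}^T\varphi(t).\tag{2}$$

Sums of log-convex functions are log-convex. So $w_{jk}$ is log-convex, and (2) is a convex program. The function $\varphi$ is nonincreasing.

The linear program of [3] asks for the same number of observations of every base-arm. Program (2) values an observation by its effect on the comparisons that occur under $p$.

## V. CDR Policy

The policy uses the parameters

$$\Lambda=L^c,\qquad z=\Lambda^6\kappa^2,\qquad W=\Lambda^4z,$$

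where $c$ is a sufficiently large absolute integer. Hats denote quantities computed under the current estimate $\hat P$. We treat expectations under empirical laws as exactly computable.

### A. Optimistic Observation Rates Explained

With adaptive observation sets, $q_{j,i}$ is unknown. Algorithm 1 overestimates it by crediting an action with a complete observation whenever it reaches poorly sampled base-arms.

**Algorithm 1: Optimistic rates.** If observation sets are fixed, return $q^+=q$. Otherwise:

1. Let $B=NL$, and let $M_i$ count the samples of base-arm $i$ so far in this phase. Let $x_i$ be the largest element of $\{0,1,2,4,\dots\}$ with $Bx_i\le M_i$.
2. Split the first $Bx_i$ of these samples into $B$ blocks of size $x_i$. This gives $B$ empirical product laws. Use an arbitrary factor where $x_i=0$.
3. Put $A_j(X)=\min\{1,\sum_{i\in\mathcal C_j(X)}100/x_i\}$ and $h_{j,i}=\max\{A_j,\mathbf 1\{i\in\mathcal C_j\}\}$.
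4. Return as $q_{j,i}^+$ twice the median of the $B$ empirical means of $h_{j,i}$, capped at $1$.

### B. CDR Explained

The policy cannot solve (2), because it knows neither $P$ nor $p$. It greedily reduces the following smoothed estimate of the uncertainty:

$$G_S(n)=\min_{\theta\ge1/T}\Big\{\theta+\sum_{j,k\in S}\Big(\frac{\Lambda^2\hat w_{jk}(n)}{\hat D_{jk}+\theta}\Big)^{L}\Big\}.\tag{3}$$

**Algorithm 2: CDR policy.** Start with any product law $\hat P$. Run the following phase for $m=1,2,4,\dots$ until $T$ rounds have been played. Break ties by index.

1. Set $n=(z,\dots,z)$. In each round of Steps 2 and 3, compute $q^+$ by Algorithm 1. After playing $j$, add $q_j^+=(q_{j,i}^+)_i$ to $n$.
2. *Cover ($m$ rounds).* Given $S$, play the $j\in S$ that maximizes $W\sum_iq_{j,i}^+/n_i-\hat\Delta_{j,S}$. Record the activation sets $S^1,\dots,S^m$ and put $\Psi=\frac1m\sum_lG_{S^l}$.
3. *Design ($m$ rounds).* In the $s$-th of these rounds, play the $j\in S$ that minimizes $s\Psi(n+q_j^+)+\hat\Delta_{j,S}$.
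4. *Replay ($16m$ rounds).* Each round of Steps 2 and 3 defined a map from activation sets to actions. Apply each of these $2m$ maps in eight new rounds.
5. Let $M_i$ count the inspections of $i$ in Steps 2 and 3. If $M_i\ge z$ and Step 4 gave at least $M_i$ samples of $i$, let $\hat P_i$ be the empirical law of the first $M_i$ of them. Otherwise choose $\hat P_i$ arbitrarily.

The cover stage makes the higher-order errors small, and the design stage reduces the first-order errors. The replay stage provides samples whose number is fixed before they are drawn. This keeps factors of $N$ out of the first-order error.

## VI. Theoretical Result

**Theorem 1.** For every system, instance $P$, availability law $p$ and horizon $T$,

$$R_T(\mathrm{CDR};P,p)\le\tilde O\big(\Phi_T(P,p)+\kappa^2N\big).$$

*Proof (Sketch).* The design stage competes with the optimal rules of (2), up to the error inherited from the previous phase. That error contracts from one phase to the next. The full proof is in Appendix A. ∎

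For the lower bound we define the *resampling* $P'$ of $P$ with real sizes $x_i\ge1$. Urn $i$ holds $\lceil x_i\rceil$ independent samples of $P_i$, called *balls*. The first $\lfloor x_i\rfloor$ balls have weight $1/x_i$, and a further ball takes any remaining weight. Then $P_i'$ is the weighted empirical law of urn $i$, and $P'=\bigotimes_iP_i'$. The squared weights in urn $i$ sum to a number in $[1/(2x_i),1/x_i]$.

**Theorem 2.** Fix a system, $P$, $p$ and $T$. For every policy $\mathcal A$, which may depend on all of these, there is a resampling $P'$ of $P$ such that

$$\Phi_T(P,p)\le\tilde O\big(\mathbb E\,R_T(\mathcal A;P',p)+\kappa N\big).$$

*Proof (Sketch).* A fixed-point argument chooses the sizes so that the policy is unlikely to draw any given ball. Its decisions are then sensitive to resampling a small fraction of the balls. Near-optimal decisions are stable under such noise. Both facts can hold only if the policy's average behavior is a good solution of (2). The full proof is in Appendix B. ∎

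Taking suprema over $P$ gives the characterization.

**Corollary 1.** For every system, $p$ and $T$, the three quantities

$$R_T^*(p)+\kappa^2N,\qquad \sup_P\Phi_T(P,p)+\kappa^2N,\qquad \sup_PR_T(\mathrm{CDR};P,p)+\kappa^2N$$

are within a factor $\mathrm{polylog}(KNT)$ of one another.

**Theorem 3.** For $N\ge2$ and $T=N^4$, there is a system with fixed observation sets and $\log K=O(\log N)$ in which every policy that does not know $p$ satisfies one of the following:

- For some $p$ with $R_T^*(p)\le1$, its worst-case regret is at least $N/20$.
- For some $p$ with $R_T^*(p)=\tilde O(N^{5/2})$, its worst-case regret is at least $N^3/11$.

*Proof (Sketch).* The policy cannot tell a law under which exploration is useless from one under which every base-arm must be inspected. The full proof is in Appendix C. ∎

Thus, in the model of [3], not knowing $p$ costs a polylogarithmic factor and an additive $\tilde O(N)$. The additive term cannot be replaced by $\tilde O(N^{1-\epsilon})$.

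## VII. Examples

### A. General Bounds

Apply Lemma 2 (Appendix D) together with $w_{jk}\le\lambda U_{jk}+1/(4\lambda)$. This gives $\varphi(t)\le2\lambda N/t+1/(4\lambda)$. Optimizing over $\lambda$,

$$\varphi(t)\le\sqrt{2N/t},\qquad \Phi_T\le3\sqrt{NT}.\tag{4}$$

Now suppose that each activation set has a unique optimal action and that all other gaps are at least $\Delta_{\min}$. Lemma 2 with $\lambda=2/\Delta_{\min}$ gives $\varphi(t)\le2N/(t\Delta_{\min})$.

Suppose also that some rule observes every base-arm at rate at least $v_{\min}$, as the LP-based sampling of [3] does. Follow that rule with probability $\min\{1,1/(tv_{\min}\Delta_{\min}^2)\}$ and play optimally otherwise. This gives $\varphi(t)\le2/(tv_{\min}\Delta_{\min}^2)$. So, without knowing $p$, CDR has regret

$$\tilde O\Big(\min\Big\{\sqrt{NT},\ \frac N{\Delta_{\min}},\ \frac1{v_{\min}\Delta_{\min}^2}\Big\}+\kappa^2N\Big).$$

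### B. Dependence on Rewards and Availability

Take $K\ge2$ disjoint paths of $\ell$ links each, all always available. If the reward is the fraction of working links, then $\sigma_{jk,i}\le1/(2\ell)$ and $\Phi_T=O(\sqrt{KT/\ell})$. If the reward indicates that all links work, the system contains a $K$-armed bandit, and the minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K$. The graph is the same in both cases.

Next, let every action reveal one user's Bernoulli response. Each round offers a choice between targeting that user and a known payoff $a$. If $a=1/2$ always, then $\sup_P\Phi_T=\Theta(\sqrt T)$. If $a$ is uniform on $\{1/T,\dots,1\}$, then $\varphi(t)\le1/t$ and the minimax regret is polylogarithmic. In both cases $v_{\min}=1$.

### C. Adaptive Observation Sets

Corollary 1 applies to every system of each of the following kinds.

- *Cascading feedback.* An action inspects the links of a route until one fails. Independent-cascade influence maximization with edge feedback [13] is similar.
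- *Causal bandits* [27] on a known acyclic graph with finite-valued, fully observed variables and no hidden confounding. There is one base-arm for each variable and each value of its parents. An intervention visits the free variables in topological order and inspects the base-arm selected by the parents.
- *Episodic reinforcement learning* with $K$ given deterministic policies and returns scaled to $[0,1]$. There is one base-arm for each step, state and control. Its value is the reward and the next state.

## VIII. Conclusion and Future Work

For independent base-arms, one convex program determines the minimax regret of each system up to polylogarithmic factors and an additive term. One policy attains it without knowing the availability law.

Three limitations remain. The power of the logarithm is large and has not been optimized. That factor involves $\log K$, so the characterization loses its force for exponentially large action sets. Finally, we do not know the correct additive term for adaptive observation sets; it lies between $N$ and $N^3$.

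## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[2] S. Buccapatnam, F. Liu, A. Eryilmaz, and N. B. Shroff, "Reward maximization under uncertainty: Leveraging side-observations on networks," *JMLR*, 2018.

[3] A. Soni, P. Ju, A. Eryilmaz, and N. B. Shroff, "An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability," arXiv:2603.26647, 2026.

[4] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," *NeurIPS*, 2011.

[5] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren, "Online learning with feedback graphs: Beyond bandits," *COLT*, 2015.

[6] T. Kocák and A. Carpentier, "Online learning with feedback graphs: The true shape of regret," *ICML*, 2023.

[7] Y. Wu, A. György, and C. Szepesvári, "Online learning with Gaussian payoffs and side observations," *NeurIPS*, 2015.

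[8] T. V. Marinov, M. Mohri, and J. Zimmert, "Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality," *NeurIPS*, 2022.

[9] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, 2010.

[10] G. Neu and M. Valko, "Online combinatorial optimization with stochastic decision sets and adversarial losses," *NeurIPS*, 2014.

[11] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," *NeurIPS*, 2023.

[12] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NeurIPS*, 2016.

[13] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," *NeurIPS*, 2017.

[14] N. Merlis and S. Mannor, "Tight lower bounds for combinatorial multi-armed bandits," *COLT*, 2020.

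[15] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[16] T. Harada, Y. Kawase, and H. Sumita, "Beyond monotonicity: Stochastic online optimization under semi-bandit feedback," arXiv:2611.02739, 2026.

[17] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[18] A. Wagenmaker and D. J. Foster, "Instance-optimality in interactive decision making: Toward a non-asymptotic theory," *COLT*, 2023.

[19] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[20] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction," *NeurIPS*, 2024.

[21] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits," *AISTATS*, 2021.

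[22] A. Narang, A. Wagenmaker, L. Ratliff, and K. Jamieson, "Sample complexity reduction via policy difference estimation in tabular reinforcement learning," *NeurIPS*, 2024.

[23] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," *NeurIPS*, 2020.

[24] A. Zanette, K. Dong, J. Lee, and E. Brunskill, "Design of experiments for stochastic contextual linear bandits," *NeurIPS*, 2021.

[25] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du, "Settling the sample complexity of online reinforcement learning," *COLT*, 2024.

[26] O. Schramm and J. E. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Ann. of Math.*, 2010.

[27] F. Lattimore, T. Lattimore, and M. D. Reid, "Causal bandits: Learning good interventions via causal inference," *NeurIPS*, 2016.

[28] P. Hitczenko, "Best constants in martingale version of Rosenthal's inequality," *Ann. Probab.*, 1990.

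## Appendix A. Proof of Theorem 1

The following conventions hold in all the appendices.

- $A\lesssim B$ means $A\le L^CB$ for an absolute constant $C$ that does not depend on $c$. We write $O^*(B)$ for a term whose absolute value is $\lesssim B$.
- The constant $c$ is chosen last. Hence every hidden factor is much smaller than any fixed positive power of $\Lambda$.
- "With high probability" (w.h.p.) means with failure probability at most $e^{-L/5}$.

The lemmas are stated and proved in Appendix D.

We analyze each started phase as though it were completed, and note that $m\le T$. The decision to inspect $i$ never depends on $X_i(t)$. We may therefore draw the observations from independent i.i.d. stacks, one per base-arm. Each phase uses one family of stacks for Steps 2–3 and another for Step 4.

### A. The error of a phase

Let $n$ be the vector at the end of Step 3. By Lemma 6, w.h.p. $q^+\ge q$ throughout the phase and $n_i\le6M_i+2z$.

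Let $\pi_1,\dots,\pi_{2m}$ be the replayed maps, and put $\bar M_i=\sum_sv_i(\pi_s)$. By Lemma 1(a), w.h.p. $M_i\le2\bar M_i+L$, and Step 4 gives at least $4\bar M_i-L\ge2M_i-3L$ samples of $i$. This is at least $M_i$ whenever $M_i\ge z$.

Condition on Steps 2–3. Apply Lemma 5 to the first $x_i=\max\{M_i,z\}$ entries of the replay stacks, with $\mathcal Y=\{i:M_i<z\}$. We have $x\ge n/8$, and $n_i\le8z$ for $i\in\mathcal Y$. Hence w.h.p. the new estimate satisfies, for all $j,k$ and all $n'\ge z$,

$$\begin{aligned}|(\hat\mu_j-\hat\mu_k)-(\mu_j-\mu_k)|&\lesssim w_{jk}(n)+zU_{jk}(n),\\ |\hat w_{jk}(n')-w_{jk}(n')|&\lesssim zU_{jk}(n)+U_{jk}(n').\end{aligned}\tag{5}$$

Let $\mathcal E$ be the event that these statements and (12) below hold. Off $\mathcal E$, and before the first phase, put $e_S=1$. On $\mathcal E$, put

$$e_S=\min\Big\{1,\ \max_{j,k\in S}\big[\Lambda w_{jk}(n)+\Lambda^3zU_{jk}(n)-D_{jk}\big]\Big\}\ \ge0.$$

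Then, for $j,k\in S$ and $n'\ge z$,

$$\Delta_{j,S}\le2\hat\Delta_{j,S}+e_S,\qquad\hat\Delta_{j,S}\le2\Delta_{j,S}+e_S,\tag{6}$$

$$|\hat w_{jk}(n')-w_{jk}(n')|\lesssim(D_{jk}+e_S)/\Lambda^3+U_{jk}(n').\tag{7}$$

To see this, suppose first that $e_S<1$. The first error in (5) is then at most $(D_{jk}+e_S)/2$. Inserting this in $\hat\Delta_{j,S}=\max_{k\in S}(\hat\mu_k-\hat\mu_j)$ gives (6). The second line of (5) gives (7). If $e_S=1$, both claims hold because gaps are at most $1$ and, by (1), widths are at most $z^{-1/2}\le\Lambda^{-3}$.

From now on, fix a phase and condition on the earlier ones. Hats and $e_S$ refer to the estimate with which the phase starts. Put $\bar e=\mathbb E_Se_S$.

### B. The cover stage

Let $\beta_s\ge0$ be the maximal score in round $s$ of Step 2. Each increment of $n_i$ is at most $1\le n_i$, so

$$\sum_s(\beta_s+\hat\Delta_{j_s,S^s})=W\sum_s\sum_i\frac{q^+_{j_s,i}}{n_i}\le2WN\ln(1+m).\tag{8}$$

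Put $\hat b_S(n)=\max_{j\in S}[WU_j(n)-\hat\Delta_{j,S}]\ge0$. This is nonincreasing in $n$. If $q^+\ge q$ in round $s$, the conditional mean of $\beta_s$ is at least $\mathbb E_S\hat b_S$ evaluated at the current vector. Writing $\hat b_S$ for the value at the final vector, we get

$$m\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E_S\hat b_S\big]\lesssim WN.\tag{9}$$

### C. The design stage

*1) Properties of the objective.* For $n\ge z$, let

$$\hat\psi_S(n)=\max_{j,k\in S}[\Lambda^2\hat w_{jk}(n)-\hat D_{jk}]\in[0,1].$$

Then

$$\hat\psi_S(n)\le G_S(n)\le\max_{j,k\in S}[2\Lambda^2\hat w_{jk}(n)-\hat D_{jk}]+2/T.\tag{10}$$

For the left side, either some ratio in (3) exceeds $1$, or $\hat\psi_S\le\theta$. For the right side, take $\theta$ equal to the displayed maximum plus $1/T$. Every ratio is then at most $1/2$, and $K^22^{-L}\le1/T$.

The expression minimized in (3) is nonincreasing in $n$. It is jointly convex in $(n,\theta)$, because each nonzero term of the sum is log-convex. Its gradient in $n$ at the optimal $\theta$ is therefore a subgradient of $G_S$.

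Adding $d\in[0,1]^N$ to $n$, with $\theta$ fixed, shrinks each partial derivative in absolute value by a factor of at most $(1+1/z)^{L/2+1}\le2$. Averaging over the recorded sets, we obtain for each $n\ge z$ a vector $\gamma\ge0$ such that

$$\begin{aligned}\Psi(n+d)&\ge\Psi(n)-\gamma\cdot d&&\text{for all }d\ge0,\\ \Psi(n+d)&\le\Psi(n)-\gamma\cdot d/2&&\text{for }d\in[0,1]^N.\end{aligned}$$

*2) One greedy step.* Let $n^s$ be the vector after $s$ design rounds. Let $V_s$ be $s\Psi(n^s)$ plus the sum of the estimated gaps played in those rounds.

Suppose that $q^+\ge q$ in round $s$. Comparing the greedy choice with any rule $\pi$ gives

$$\begin{aligned}\mathbb E[V_s-V_{s-1}\mid\text{past}]&\le\Psi(n^{s-1})-\tfrac s2\gamma\cdot v(\pi)+\hat\Delta(\pi)\\&\le\Psi\big(z+\tfrac s2v(\pi)\big)+\hat\Delta(\pi).\end{aligned}$$

Here $v(\pi)$ is the true rate, and $\hat\Delta(\pi)=\mathbb E\hat\Delta_{\pi(S),S}$ with $S\sim p$. Even if $q^+\ge q$ fails, the increment is at most $\Psi(n^{s-1})\le3$. Failures therefore add at most $1/T$ to its mean.

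*3) The comparison rule.* Put $t=\lceil s/\Lambda^6\rceil$. Let $\pi^*$ be within $1/T$ of optimal for $\varphi(t)$, and write $\psi_S=\psi_S(tv(\pi^*))$. Let $\pi^b$ and $b_S$ come from Lemma 2 with weight $\Lambda^3$ and horizon $s$.

Take $\pi=(\pi^*+\pi^b)/2$ and $n'=z+sv(\pi)/2$. Then $n'\ge\Lambda^6tv(\pi^*)/4$ and $n'\ge sv(\pi^b)/4$. Therefore

$$w_{jk}(n')\le2(D_{jk}+\psi_S)/\Lambda^3,\qquad U_{jk}(n')\le4(D_{jk}+2b_S)/\Lambda^3.$$

By (7), $2\Lambda^2\hat w_{jk}(n')\le(D_{jk}+\psi_S+b_S+e_S)/10$. By (6) and (10),

$$G_S(n')\le\psi_S+b_S+e_S+2/T,\qquad\hat\Delta(\pi)\le\Delta(\pi^*)+\Delta(\pi^b)+\bar e.$$

The vector $n'$ is deterministic, so $\mathbb E\Psi(n')=\mathbb E_SG_S(n')$. The mean increment of $V_s$ is thus at most $\varphi(t)+\Lambda^3N/s+2\bar e+4/T$. Summing over $s\le m$,

$$\mathbb EV_m\le2m\bar e+\Lambda^6\Phi_T+O^*(\Lambda^3N).\tag{11}$$

### D. Regret Analysis

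Round each coordinate of the final $n$ up to the form $z2^a$ with $a$ an integer, and call the result $\bar n$. There are at most $e^{NL}$ possible results. By Lemma 1(a), a union bound and (10), w.h.p.

$$m\,\mathbb E_S\hat\psi_S(\bar n)\le2\sum_l\hat\psi_{S^l}(\bar n)+4NL\le2V_m+4NL.\tag{12}$$

The definitions of $\hat\psi_S$ and $\hat b_S$ give

$$\Lambda\hat w_{jk}(n)\le2(\hat D_{jk}+\hat\psi_S(\bar n))/\Lambda,\qquad\Lambda^3zU_{jk}(n)\le(\hat D_{jk}+2\hat b_S)/\Lambda.$$

Combining these with (6) and (7),

$$\Lambda w_{jk}(n)+\Lambda^3zU_{jk}(n)\lesssim\big(D_{jk}+e_S+\hat\psi_S(\bar n)+\hat b_S\big)/\Lambda.$$

On $\mathcal E$, the new error is therefore at most $(e_S+\hat\psi_S(\bar n)+\hat b_S)/100$. By (9), (11) and (12),

$$2m\,\mathbb E\bar e^{\,\mathrm{new}}\le m\bar e/10+O^*\big(\Lambda^{10}(\Phi_T+\kappa^2N)\big).$$

The next phase has parameter $2m$, and $m\bar e=1$ in the first phase. By induction, every phase has $m\,\mathbb E\bar e\lesssim\Lambda^{10}(\Phi_T+\kappa^2N)$.

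By (6), (8) and (11), the same bound holds for the expected regret of Steps 2–3. The expected regret of Step 4 is exactly eight times as large. There are at most $1+\log_2T$ phases, which proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### A. Choice of the urns

Fix $t\le T$. Take $\pi^b$ and $b_S$ from Lemma 2 with weight $\kappa$ and horizon $t$. Put $y=tv(\pi^b)$.

Let $M_i(x)$ be the expected number of inspections of $i$ in the first $t$ rounds when $\mathcal A$ runs on a resampling with sizes $x$. Each inspection draws a ball according to the weights. If the urns are padded with balls of weight zero, $M_i$ is a polynomial in the weights, and the weights are continuous in $x$.

Brouwer's theorem on $[\Lambda\kappa,\Lambda(\kappa+2t)]^N$ therefore gives a solution of

$$x=\Lambda\big(\kappa+y+M(x)\big).\tag{13}$$

Fix this $x$. Let $\xi$ be the family of balls, and put $R=\mathbb ER_t(\mathcal A;P',p)$. A given ball of urn $i$ is drawn with probability at most $M_i/x_i\le1/\Lambda$. Also, for $j\in S$,

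$$U_j(x)\le(\Delta_{j,S}+b_S)/\Lambda.\tag{14}$$

### B. One activation set

Fix $S$ in the support of $p$. Let $J$ be the action that $\mathcal A$ would play if it were offered $S$ in a uniformly random round of $[t]$, the earlier rounds being played as usual. Let $\bar J$ have the law of $J$ and be independent of everything else.

Write $\mu_j(\xi)$ for the mean reward under $P'$, and $Z_j(\xi)$ for the linear term of Lemma 4. Define

$$\rho=\mathbb E\big[\max_{j\in S}\mu_j(\xi)-\mu_J(\xi)\big],\qquad\Gamma=\mathbb E\max_{j\in S}\mu_j(\xi)-\max_{j\in S}\mu_j\ \ge0,$$

$$\bar w=\mathbb Ew_{J\bar J}(x),\qquad\zeta=\mathbb EZ_J(\xi),\qquad u=\mathbb EU_J(x)+T^{-2}.$$

The mean of $\rho$ over $S\sim p$ is $R/t$. Since $|Z_j|\le N$, the term $T^{-2}$ covers the failure events of Lemma 4. As $\mathbb EZ_{\bar J}(\xi)=0$, Lemma 4(c) gives

$$|\zeta|\lesssim\bar w+u.\tag{15}$$

*1) Sensitivity.* Put $\epsilon=\Lambda^{-1/3}$. Form $\xi^1$ and $\xi^2$ from $\xi$ independently, each by redrawing every ball with probability $\epsilon$. Let $J_1$ be the output of a fresh run on $\xi^1$. The widths $w_{jk}(x)$ are distances between points of a Hilbert space, so Lemma 7 gives

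$$\mathbb Ew_{JJ_1}(x)\ge\bar w/2.\tag{16}$$

*2) Stability.* Each $Z_j$ is a sum of centered terms, one per ball. Hence

$$\mathbb EZ_J(\xi^2)=(1-\epsilon)\zeta,\qquad\mathbb EZ_{J_1}(\xi^2)=(1-\epsilon)^2\zeta.$$

The families $\xi$ and $\xi^2$ have the same law. By Lemma 4(b), both $J$ and $J_1$ therefore have expected gap at most $\rho+2\epsilon|\zeta|+O^*(u)$ on the instance $\xi^2$. It follows that

$$\mathbb E|\mu_J(\xi^2)-\mu_{J_1}(\xi^2)|\lesssim\rho+\epsilon|\zeta|+u.\tag{17}$$

Now condition on $\xi$, $\xi^1$, $J$ and $J_1$. Then $Z_J(\xi^2)-Z_{J_1}(\xi^2)$ is a sum of independent terms, each within $U_{JJ_1}(x)$ of its mean. Its variance is at least $\epsilon\,w_{JJ_1}(x)^2/2$. By Lemmas 1(c) and 4(b), the left side of (17) is at least $\sqrt\epsilon\,\mathbb Ew_{JJ_1}(x)/6-O^*(u)$.

With (15) and (16), this gives $\sqrt\epsilon\,\bar w\lesssim\rho+u+\epsilon\bar w$. The last term can be absorbed on the left, so

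$$\bar w\lesssim\Lambda^{1/6}(\rho+u).$$

*3) Consequences at $P$.* By Lemma 4(b) and (15),

$$\mathbb E\Delta_{J,S}+\Gamma=\rho+\mathbb E[\mu_J(\xi)-\mu_J]\lesssim\Lambda^{1/6}(\rho+u).$$

By (14), $u\le(\mathbb E\Delta_{J,S}+b_S)/\Lambda+T^{-2}$. Absorbing once more,

$$\mathbb E\Delta_{J,S}+\Gamma\lesssim\Lambda^{1/6}(\rho+b_S+T^{-2}).\tag{18}$$

A fixed action $j\in S$ has expected gap $\Gamma+\Delta_{j,S}$ on $\xi$. So $\mathbb E|\mu_j(\xi)-\mu_k(\xi)|\le2\Gamma+D_{jk}$. By Lemmas 1(c) and 4(b), this expectation is also at least $w_{jk}(x)/6-O^*(U_{jk}(x)+T^{-2})$. Using (14),

$$w_{jk}(x)\lesssim D_{jk}+\Gamma+b_S+T^{-2}\qquad(j,k\in S).\tag{19}$$

### C. From the policy to a rule

Let $\pi^{\mathcal A}$ be the rule that, given $S$, follows the law of $J$. Put $v=v(\pi^{\mathcal A})$, computed under $P$. We claim that

$$M_i\le2tv_i+2\kappa.$$

With fixed observation sets, $M=tv$. In the adaptive case, put $\Theta=\sum_itv_i/x_i=t\,\mathbb E_S\mathbb EU_J(x)$. Lemma 4(a), applied to the indicators of inspection, gives

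$$tv_i\le2M_i+O^*(\Theta)+1,\qquad M_i\le2tv_i+O^*(\Theta)+1.$$

Divide the first inequality by $x_i$ and sum over $i$. By (13), $\sum_iM_i/x_i\le N/\Lambda$ and $\sum_i1/x_i\le1/\Lambda$. Hence $\Theta\le6N/\Lambda$, and the second inequality proves the claim.

Put $\pi=(\pi^{\mathcal A}+\pi^b)/2$ and $n=2tv(\pi)\ge y$. By (13) and the claim, $x\le3\Lambda(\kappa+n)$.

If $n_i\ge\kappa$, then $x_i\le6\Lambda n_i$. If $n_i<\kappa$, then (1) gives $\sigma_{jk,i}/\sqrt{n_i}\le\kappa q_{jk,i}/y_i$. Therefore

$$w_{jk}(n)\le\sqrt{6\Lambda}\,w_{jk}(x)+\kappa U_{jk}(y)\lesssim\sqrt\Lambda\,(D_{jk}+\Gamma+b_S+T^{-2}),$$

where the last step uses (19) and Lemma 2.

Multiplying $n$ by $\Lambda^2/2$ gives $\psi_S(\Lambda^2tv(\pi))\le\Gamma+b_S+T^{-2}$. Average over $S$, and use (18) and Lemma 2:

$$\varphi(\Lambda^2t)\le\Lambda(R+\kappa N)/t.$$

Let $R^{\max}$ be the largest value of $R$ over $t\le T$. By (4) and the monotonicity of $\varphi$,

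$$\Phi_T\le3\Lambda\sqrt N+\Lambda^2\sum_{t\le T}\varphi(\Lambda^2t)\lesssim\Lambda^3(R^{\max}+\kappa N).$$

Regret is nondecreasing in time, so the resampling that attains $R^{\max}$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Let $m=100T^2$. The value of each base-arm is a subset of $[mT]$ of size at most $m$. A safe action pays $1/2$ and inspects nothing. For $i\in[N]$ and a label $\ell\in[mT]$, action $(i,\ell)$ inspects $i$ and pays $\mathbf 1\{\ell\in X_i\}$.

An activation set consists of the safe action and one action $(i,\ell)$, where $i$ is uniform and independent of $\ell$. Under $p_0$, the label is uniform on $[mT]$. Under $p_I$, it is uniform on a set $I$ of size $m$.

Under $p_0$, always playing the safe action has regret at most $T\cdot m/(mT)=1$. By Theorem 1 and (4), $R_T^*(p_I)=\tilde O(N^{5/2})$.

Consider the instance in which every $X_i$ is empty, and suppose that the regret under $p_0$ is below $N/20$. Each inspection costs $1/2$, so some base-arm $i$ is inspected with probability below $1/10$.

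For uniformly random $I$, the $T$ labels under $p_I$ are within total variation $T^2/(2m)$ of those under $p_0$. Indeed, the two laws agree given that the labels are distinct. So for some $I$, base-arm $i$ is inspected with probability at most $0.11$ under $p_I$.

Change the instance to $X_i\equiv I$. The probability that $i$ is never inspected is unchanged. By Chebyshev's inequality, base-arm $i$ is offered at least $T/(2N)$ times with probability at least $1/2$. Each declined offer costs $1/2$. The regret is therefore at least $0.39\,T/(4N)\ge N^3/11$. ∎

## Appendix D. Supplementary Material

**Lemma 1 (Standard inequalities).**

(a) Let $Y_1,\dots,Y_m\in[0,1]$ be adapted, with conditional means $y_s$. Each of $\sum Y_s\le2\sum y_s+\ell$ and $\sum y_s\le2\sum Y_s+2\ell$ fails with probability at most $e^{-\ell}$.

(b) For martingale differences $d_s$ and $r\ge2$, with $C$ absolute,

$$\Big\|\sum_sd_s\Big\|_r\le Cr\Big(\Big\|\big(\textstyle\sum_s\mathbb E[d_s^2\mid\text{past}]\big)^{1/2}\Big\|_r+\big\|\max_s|d_s|\big\|_r\Big).$$

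(c) Let $Y$ be a constant plus a sum of independent variables, each within $\beta$ of its mean. If $\operatorname{Var}Y=\sigma^2$, then $\mathbb E|Y|\ge(\sigma-\beta)/4$.

*Proof.* For (a), apply Markov's inequality to the supermartingales $\exp\sum(Y_s-2y_s)$ and $\exp\sum(y_s/2-Y_s)$. Part (b) is the Burkholder–Rosenthal inequality [28].

For (c), assume $\sigma>\beta$ and put $Y_0=Y-\mathbb EY$. Then $\mathbb EY_0^4\le3\sigma^4+\beta^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y_0|\ge\sigma/2$. Finally, $\mathbb E|Y_0|\le2\mathbb E|Y|$. ∎

**Lemma 2 (Barrier rule).** For every weight $\lambda>0$ and horizon $t>0$ there is a rule $\pi^b$ such that

$$\Delta(\pi^b)+\mathbb E_Sb_S\le\lambda N/t,\qquad\text{where }b_S=\max_{j\in S}\big[\lambda U_j(tv(\pi^b))-\Delta_{j,S}\big]\ge0.$$

*Proof.* Let $I$ be the set of base-arms that some rule observes at a positive rate. Let $\pi^b$ maximize the concave function $\frac\lambda t\sum_{i\in I}\ln v_i(\pi)-\Delta(\pi)$. By first-order optimality, on each $S$ in the support of $p$ it plays only actions that attain $b_S$. Averaging gives $\mathbb E_Sb_S=\lambda|I|/t-\Delta(\pi^b)$. ∎

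In Lemmas 3–5, $P'$ is a resampling of $P$ with sizes $x$, and primes denote quantities computed under $P'$.

**Lemma 3 (Moments).** For a decision tree $j$, a $j$-function $h$ and an integer $r\ge1$,

$$\mathbb EP'h=Ph,\qquad\mathbb E(P'h)^r\le Ph\,\big(Ph+(r-1)U_j(x)\big)^{r-1}.$$

*Proof.* The $r$-th moment is the expected product of $h$ over $r$ runs of $j$ on the same urns. Reveal a ball's value only when it is first drawn. The first run is then a run under $P$.

Given the earlier runs, a later run can be coupled with a run under $P$ until it draws a ball that was already revealed. In urn $i$ those balls have total weight at most $(r-1)/x_i$. The coupling therefore fails with probability at most $(r-1)\sum_iq_{j,i}/x_i$. ∎

**Lemma 4 (Linearization).** Let $x\ge\kappa$, and put $Z_j=\sum_i(P_i'-P_i)g_{j,i}$. Fix $j$, $k$, $i$ and a $j$-function $h$. With probability $1-O(e^{-L})$:

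(a) $(\sqrt{P'h}-\sqrt{Ph})^2\lesssim U_j(x)$;

(b) $|\mu_j'-\mu_j-Z_j|\lesssim U_j(x)$;

(c) $|Z_j-Z_k|\lesssim w_{jk}(x)+U_{jk}(x)$;

(d) $(\sigma_{jk,i}'-\sigma_{jk,i})^2\lesssim(q_{jk,i}+q_{jk,i}')\,U_{jk}(x)$.

*Proof.* A variable exceeds $e$ times its norm $\|\cdot\|_L$ with probability at most $e^{-L}$, so we bound moments. Let $r\in\{L,2L\}$ and $U=U_j(x)$. Taking a maximum of $N$ variables costs a factor $N^{1/r}\le e$.

A *hybrid* is a product law that takes some factors from $P'$ and the rest from $P$. A mean under a hybrid is a conditional expectation of the mean under $P'$. So norm bounds on $P'h$ and $P'h-Ph$ pass to hybrids.

If each $\tilde q_i$ is the probability under some hybrid that $j$ inspects $i$, then

$$\Big\|\sum_i\tilde q_i/x_i\Big\|_r\lesssim U.\tag{20}$$

With fixed observation sets, the sum equals $U$. Otherwise, Lemma 3 gives $\|\tilde q_i\|_r\le q_{j,i}+rU$, and $\sum_i1/x_i\le1$.

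*Part (a).* Let $P^{(i)}$ be the hybrid that takes its first $i-1$ factors from $P'$. Let $q^{(i)}$ be the probability of inspecting $i$ under $P^{(i)}$, and put $Q=\sum_iq^{(i)}/x_i$. Then

$$P'h-Ph=\sum_i(P_i'-P_i)h_i,\qquad h_i(a)=P^{(i)}\big[h\,\mathbf 1\{i\in\mathcal C_j\}\mid X_i=a\big]\in[0,q^{(i)}].$$

Exposing the balls one at a time, urn by urn, makes this sum a martingale. Its increments are at most $Q$ in absolute value. Since $P_ih_i^2\le q^{(i)}P^{(i)}h$, its conditional variances sum to at most $Q\max_iP^{(i)}h$. Lemma 1(b), Lemma 3 and (20) give

$$\|P'h-Ph\|_r\lesssim\sqrt{U\,Ph}+U.$$

Use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$ when $Ph>U$, and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ otherwise. With $r=2L$, this gives

$$\big\|(\sqrt{P'h}-\sqrt{Ph})^2\big\|_L\lesssim U,\tag{21}$$

and the same holds for every hybrid.

*Part (b).* Freeze $X_i$ at a value $a$. This turns $j$ into a tree on the other base-arms. Call its $U$-value $U^a$, so that $\int U^a\,dP_i(a)\le U$. The number $g_{j,i}(a)$ is the mean of a function of this tree's transcript.

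Let $g^{(i)}$ be $g_{j,i}$ computed under $P^{(i)}$. By (21) for the frozen tree and Minkowski's inequality,

$$E_i=\int\big(\sqrt{g^{(i)}}-\sqrt{g_{j,i}}\big)^2dP_i\qquad\text{satisfies}\qquad\|E_i\|_L\lesssim U.$$

Now

$$\mu_j'-\mu_j-Z_j=\sum_i(P_i'-P_i)(g^{(i)}-g_{j,i})$$

is a martingale with increments at most $Q+U$ in absolute value. Its conditional variances sum to at most

$$\sum_i\frac{2(q^{(i)}+q_{j,i})E_i}{x_i}\le2(Q+U)\max_iE_i.$$

Lemma 1(b) and the Cauchy–Schwarz inequality give (b).

*Part (c).* The difference $Z_j-Z_k$ is a sum of independent centered terms bounded by $U_{jk}(x)$. Its variance is at most $w_{jk}(x)^2$. Apply Lemma 1(b).

*Part (d).* Put $E_i'=\int(\sqrt{g_{j,i}'}-\sqrt{g_{j,i}})^2dP_i'$. The function $g_{j,i}'$ does not depend on urn $i$. Given that urn, (21) bounds the conditional norm of $E_i'$ by $O^*(\int U^a\,dP_i'(a))$. By (20), $\|E_i'\|_L\lesssim U$. So with the stated probability,

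$$\int(g_{j,i}'-g_{j,i})^2dP_i'\le2(q_{j,i}+q_{j,i}')E_i'\lesssim(q_{j,i}+q_{j,i}')\,U,$$

and likewise for $k$.

It remains to compare the standard deviations of $g_{j,i}-g_{k,i}$ under $P_i$ and $P_i'$. Let $F$ be this function centered under $P_i$, so that $|F|\le q_{jk,i}$. Lemma 1(b), applied to $F$ and to $F^2$, shows that $|P_i'F|$ and $|\sqrt{P_i'F^2}-\sigma_{jk,i}|$ are both $\lesssim q_{jk,i}/\sqrt{x_i}$. Since $q_{jk,i}/x_i\le U_{jk}(x)$, part (d) follows. ∎

**Lemma 5 (Unexplored base-arms).** Let $x\ge\kappa$, and fix $\mathcal Y\subseteq[N]$. Put

$$\delta_j=U_j(x)+\sum_{i\in\mathcal Y}q_{j,i},\qquad\delta_{jk}=\delta_j+\delta_k.$$

W.h.p., every product law $\hat P$ that agrees with $P'$ outside $\mathcal Y$ satisfies, for all $j,k$ and all $n'\ge\kappa$,

$$|(\hat\mu_j-\hat\mu_k)-(\mu_j-\mu_k)|\lesssim w_{jk}(x)+\delta_{jk},\qquad|\hat w_{jk}(n')-w_{jk}(n')|\lesssim\delta_{jk}+U_{jk}(n').$$

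*Proof.* Let $H_j$ be the probability under $P'$ that $j$ inspects a member of $\mathcal Y$. By Lemma 4(a), $H_j\lesssim\delta_j$. Runs under $P'$ and $\hat P$ can be coupled until such an inspection, so the means of any $j$-function differ by at most $H_j$. With Lemma 4(b) and (c), this proves the first claim.

For $i\notin\mathcal Y$, the same coupling with $X_i$ frozen gives $\int|\hat g_{j,i}-g_{j,i}'|\,dP_i'\le H_j$. Hence

$$\int(\hat g_{j,i}-g_{j,i}')^2dP_i'\le(\hat q_{j,i}+q_{j,i}')H_j.$$

For $i\in\mathcal Y$, we have $\sigma_{jk,i}\le q_{jk,i}\le\delta_{jk}$ and $\hat\sigma_{jk,i}\le\hat q_{jk,i}\le H_j+H_k$. Using Lemma 4(d) in the first case, both cases give

$$(\hat\sigma_{jk,i}-\sigma_{jk,i})^2\lesssim(q_{jk,i}+q_{jk,i}'+\hat q_{jk,i})\,\delta_{jk}.$$

With fixed observation sets, the sum in parentheses equals $3q_{jk,i}$. Otherwise it is $\lesssim q_{jk,i}+\delta_{jk}$ by Lemma 4(a), and $\sum_i1/n_i'\le1$. In either case,

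$$\sum_i(\hat\sigma_{jk,i}-\sigma_{jk,i})^2/n_i'\lesssim\delta_{jk}\big(U_{jk}(n')+\delta_{jk}\big).$$

The triangle inequality gives the second claim. ∎

**Lemma 6 (Optimism).** In each phase, w.h.p. $q^+\ge q$ in every round of Steps 2–3, and $n_i\le6M_i+2z$ at the end of Step 3.

*Proof.* With fixed observation sets, $n_i=z+M_i$. In the adaptive case, fix a vector $x$ that Algorithm 1 might use.

Let $j^\circ$ be the tree $j$ stopped just before an inspection that would bring the running sum of $100/x_i$ to $1$ or more. If it is stopped, then $h_{j,i}=1$. So $h_{j,i}$ is a $j^\circ$-function. Moreover, $j^\circ$ inspects only base-arms with $x_i>100$, and

$$100\,U_{j^\circ}(x)\le PA_j\le Ph_{j,i}.$$

By Lemma 3 with $r=2$, each block estimate is unbiased and has variance at most $(Ph_{j,i})^2/100$. It is therefore within $Ph_{j,i}/2$ of its mean with probability at least $0.96$. By Hoeffding's inequality, the median leaves this range with probability at most $e^{-0.4NL}$.

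There are at most $(4T)^N$ vectors $x$. A union bound shows that w.h.p., in every round,

$$q_{j,i}\le q_{j,i}^+\le3Ph_{j,i}.$$

The realized values of $h_{j_s,i}$ sum to at most $M_i+\sum_sA_{j_s}$. Charging each inspection to its base-arm,

$$\sum_sA_{j_s}\le N\sum_{l=0}^{2m}\min\{1,200B/l\}\lesssim N^2.$$

By Lemma 1(a), w.h.p. $\sum_sq_{j_s,i}^+\le6M_i+O^*(N^2)\le6M_i+z$. ∎

**Lemma 7 (Noise sensitivity, after [26]).** Suppose that a randomized algorithm queries coordinates of a finite independent family $\xi$, each with probability at most $\eta\le\epsilon^2/2$. Let its output $J$ lie in a finite subset of a Hilbert space.

Let $J_1$ be the output of a fresh run after each coordinate is redrawn with probability $\epsilon$. Let $\bar J$ be an independent copy of $J$. Then

$$\mathbb E\|J-J_1\|\ge\tfrac12\,\mathbb E\|J-\bar J\|.$$

*Proof.* A finite Hilbert metric is a nonnegative combination of cut metrics, as one sees by projecting onto a Gaussian direction and integrating over thresholds. It therefore suffices to treat $\chi=\mathbf 1\{J\in A\}$ and its counterparts $\chi_1$ and $\bar\chi$.

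Write the orthogonal (Efron–Stein) decomposition $\mathbb E[\chi\mid\xi]=\sum_IF_I$. For $d\ge1$, let $F^d=\sum_{|I|=d}F_I$.

Let $\mathcal G$ record the algorithm's randomness, queries and answers. Given $\mathcal G$, the unqueried coordinates keep their product law. The components of $F^d$ with no queried coordinate remain orthogonal to one another. They are also orthogonal to the other components, each of which involves fewer than $d$ unqueried coordinates.

A given $I$ of size $d$ contains a queried coordinate with probability at most $d\eta$. Hence

$$\mathbb E\operatorname{Var}(F^d\mid\mathcal G)\ge(1-d\eta)\|F^d\|_2^2,\qquad\text{so}\qquad\|\mathbb E[F^d\mid\mathcal G]\|_2^2\le d\eta\,\|F^d\|_2^2.$$

Since $\|F^d\|_2^2=\operatorname{Cov}(\chi,\mathbb E[F^d\mid\mathcal G])$, the Cauchy–Schwarz inequality gives $\|F^d\|_2^2\le d\eta\operatorname{Var}\chi$. Therefore

$$\operatorname{Cov}(\chi,\chi_1)=\sum_{d\ge1}(1-\epsilon)^d\|F^d\|_2^2\le\frac\eta{\epsilon^2}\operatorname{Var}\chi\le\tfrac12\operatorname{Var}\chi.$$

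It follows that $\mathbb P(\chi\ne\chi_1)\ge\operatorname{Var}\chi=\frac12\mathbb P(\chi\ne\bar\chi)$. ∎
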